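# The Price of Hidden Personalization in Interaction-Grounded Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Interaction-Grounded Learning (IGL), a learner maximizes a reward that it never observes, using feedback whose meaning it must discover. Zhang et al. (2024) obtain sublinear regret for personalized feedback, assuming that the observed context accounts for the personalization. We ask what happens when part of that context is hidden. Sublinear regret becomes impossible, even against policies that use only the visible part, and we determine the unavoidable loss. With $K$ actions and total mean reward at most $\alpha$ per user, it is $(1+o(1))\frac{\alpha^2}{(\alpha+1)K}$ per round for integer $\alpha$ as $\alpha/K\to0$. One algorithm pays this price plus an $O(\sqrt T)$ term, and has regret $O(\sqrt T)$ when nothing is hidden, improving on the known $\widetilde O(T^{2/3})$. We also find the best attainable fraction of the optimal reward when only the feedback to failures is assumed to be action-independent. It is exactly $1/2$ without any identifiability assumption. For large $\alpha$, it increases from $1/2$ to the inverse golden ratio as $\alpha/K$ decreases from $1/2$ to $0$.

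## 1 Introduction

Recommenders and conversational agents seldom receive a numerical reward. They see clicks or replies and must work out which of these express satisfaction. Xie et al. (2021) formalize this problem as Interaction-Grounded Learning (IGL). Because people express themselves differently, Maghakian et al. (2023) let the feedback depend on the context. Zhang et al. (2024) prove an $\widetilde O(T^{2/3})$ regret bound for that model.

The model requires the feedback to be independent of the action given the reward and the *observed* context. This property can be destroyed by deleting a feature. For example, a user's expertise affects both the answers she likes and the wording of her complaints. If expertise is not recorded, the wording of a complaint carries information about which answer was given. In contextual bandits an omitted feature is harmless, since one can still compete with policies that use the remaining features. This suggests the following question:

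> *How much reward can an IGL learner guarantee when it sees only part of the context that personalizes the reward and the feedback?*

**Contributions.** We answer this question with upper and lower bounds whose leading constants match. In Section 3.1, we show that hidden personalization forces linear regret even when the reward is perfectly decodable from the visible data. In Section 3.2, we introduce an exponential-weights algorithm in which policy–decoder pairs are scored against each other. In Section 3.3, we design scores that lose about $\frac{\alpha^2}{(\alpha+1)K}$ per round in the worst case and give $O(\sqrt T)$ regret in the model of Zhang et al. (2024). In Section 3.4, we design scores that earn a fraction

$$\beta^\star(\delta)=\frac{2}{1+\sqrt{1+4/(1-\delta)}},\qquad \delta=\frac{\alpha}{K},$$

of the optimal reward, and scores that earn half of it without any condition on the rewards. All upper bounds allow adversarial users and need no reward model. Section 4 gives the lower bounds.

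### 1.1 Related Work

**Interaction-Grounded Learning.** Xie et al. (2021) and Hu et al. (2024) let the feedback depend only on the reward, and Xie et al. (2022) also allow dependence on the action. The closest work is Zhang et al. (2024), which Zhang et al. (2026) extend to contextual MDPs with $\widetilde O(T^{3/4})$ regret. None of these models has a hidden variable that affects both reward and feedback. We borrow two ideas from this line. The first is to compare the decoded reward with that of a baseline policy (Xie et al., 2021). The second is that sparse rewards keep the posterior over actions nearly flat after a failure (Maghakian et al., 2023; Zhang et al., 2024).

**Partial monitoring and partial identification.** Rustichini (1999) and Lugosi et al. (2008) study online learning when the signals do not determine the rewards. Our algorithm is a variant of Exp4 (Auer et al., 2002). Letting biased estimators depend on the current weights follows Lattimore and Szepesvári (2020). In causal language, the action is an instrument, the reward is a treatment, and the feedback is an outcome (Pearl, 1995; Balke and Pearl, 1997). Cui (2021) studies decisions under the resulting partial identification. In those works the treatment is observed, while here it is both unobserved and the quantity to be maximized.

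## 2 Preliminary

**Problem setup.** At each round $t\in[T]$, the environment selects a user $z_t$, possibly depending on the past. The learner sees only a context $x_t=x(z_t)\in\mathcal X$ and chooses $a_t\in[K]$. Each user $z$ has mean rewards $f_z\in[0,1]^K$ and feedback distributions $Q^0_{z,a},Q^1_{z,a}$ on $\mathcal Y$. The reward $r_t\sim\mathrm{Bernoulli}(f_{z_t}(a_t))$ stays hidden, and the learner observes $y_t\sim Q^{r_t}_{z_t,a_t}$. We call $r_t=1$ a success and $r_t=0$ a failure.

**Feedback dependence assumption.** We impose the assumption of Zhang et al. (2024) on the full user $z$.

**Assumption 1.** $y\perp a\mid z,r$. That is, $Q^0_{z,a}=Q^0_z$ and $Q^1_{z,a}=Q^1_z$.

Most of our upper bounds use only half of it, which lets the feedback to a success depend on the action arbitrarily.

**Assumption 1′.** $Q^0_{z,a}=Q^0_z$.

**Realizability.** The learner has a finite class $\Pi$ of policies $\mathcal X\to[K]$ and a finite class $\Phi$ of decoders $\mathcal X\times\mathcal Y\to\{0,1\}$.

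**Assumption 2.** Some $\phi^\star\in\Phi$ satisfies $\phi^\star(x(z),y)=r$ almost surely under every $Q^r_{z,a}$.

The decoder uses only visible data. If it could depend on $z$ freely, the feedback could be the reward XORed with a hidden fair coin, and nothing could be learned.

**Identifiability.** We keep the sparsity condition of earlier work.

**Assumption 3.** Every user satisfies $\sum_a f_z(a)\le\alpha$, for a known $1\le\alpha<K/2$.

For $\theta>\alpha/(K-\alpha)$, we call an environment *$\theta$-benign* if Assumption 1 holds and some $\pi^\star\in\Pi$ satisfies $f_{z_t}(\pi^\star(x_t))=\max_af_{z_t}(a)\ge\theta$ for all $t$. The environments of Zhang et al. (2024) are benign, with $z_t=x_t$ and $\Pi$ the greedy policies of their reward class.

**Regret.** The benchmark sees the same context as the learner:

$$\mathbf{OPT}=\max_{\pi\in\Pi}\mathbb E\sum_{t=1}^Tf_{z_t}(\pi(x_t)),\qquad \mathbf{Rew}=\mathbb E\sum_{t=1}^Tf_{z_t}(a_t),\qquad \mathbf{Reg}=\mathbf{OPT}-\mathbf{Rew}.$$

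**Other notations.** We write $e_a$ for a standard basis vector, $\mathbf 1$ for the all-one vector, and $v_+=\max\{v,0\}$. We also set

$$\delta=\frac\alpha K,\qquad u=\frac1{K-\alpha},\qquad \rho=\frac{\alpha^2}{(\alpha+1)(K-\alpha)},\qquad \ell=\log(2|\Pi||\Phi|).$$

Note that $uK\le2$, $u\alpha<1$, and $\rho\ge u\alpha/2$. When the user is fixed, we write $f$ for $f_z$.

## 3 Methodology

We first explain what hidden personalization breaks (Section 3.1). We then give a general algorithm (Section 3.2) and instantiate it to obtain additive (Section 3.3) and multiplicative (Section 3.4) guarantees.

### 3.1 The Limits of Inverse Kinematics

Inverse kinematics recognizes a success by a peak in the posterior of a uniformly drawn action. But if users with different tastes share an expression of satisfaction, its posterior is flat, and it looks like a complaint. No other method can avoid this ambiguity.

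**Lemma 1.** *Let $K\ge3$. There are two i.i.d. environments satisfying Assumptions 1–3, in which every user likes exactly one action, such that every algorithm has $\mathbf{Reg}\ge\frac T{2K}$ and $\mathbf{Rew}\le\frac23\mathbf{OPT}$ in one of them.*

*Proof.* There is one context, $\Pi$ contains all constant policies, and $\mathcal Y=\{s_1,s_2,\oplus,\ominus\}$. A user gives reward $1$ to the action she likes and $0$ to the others. Environment $j\in\{1,2\}$ has the following users.

| Probability | Likes | On success | On failure |
|---|---|---|---|
| $1/K$ | $j$ | $s_j$ | $s_{3-j}$ |
| $1/K$ for each $a\ge3$ | $a$ | $s_j$ | $\ominus$ |
| $1/(2K)$ for each $a\le2$ | $a$ | $\oplus$ | $\ominus$ |

Its decoder is the indicator of $\{s_j,\oplus\}$. In both environments,

$$\Pr[s_1|a]=\frac{\mathbb 1\{a\ne2\}}K,\qquad\Pr[s_2|a]=\frac{\mathbb 1\{a\ne1\}}K,\qquad\Pr[\oplus|a]=\frac{\mathbb 1\{a\le2\}}{2K}.$$

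Hence the learner's actions have the same law in both. The mean reward is $\frac3{2K}$ for action $j$, $\frac1{2K}$ for action $3-j$, and $\frac1K$ for the others. Averaging over $j$ gives $\mathbf{Rew}=T/K$, while $\mathbf{OPT}=3T/(2K)$. ∎

One half of the inverse-kinematics argument does survive. Assumption 3 gives

$$u\langle\mathbf 1,\mathbf 1-f\rangle\ge1,\qquad\text{and hence}\qquad\langle e_a-u\mathbf 1,\mathbf 1-f\rangle\le0\ \text{ for all }a.\tag{1}$$

These inequalities are linear, so they are preserved when hidden users are mixed. They say that a decoder gains nothing by calling a failure a success, provided it pays a fee $u$ for each action on which it does so. Charging the full fee costs the true decoder up to $u\alpha$ per round. For $\alpha=1$ this is twice the necessary loss, and it gives no guarantee when the optimal reward is below $u\alpha$. We will therefore adapt the fee to the current disagreement among decoders.

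### 3.2 Exponential Weights with Balanced Scores

An *expert* $j\in J$ is a pair $(\pi_j,\phi_j)\in\Pi\times\Phi$. Given a context $x$ and a distribution $q$ with full support on $J$, let $a_j=\pi_j(x)$ and $p=\sum_jq_je_{a_j}$. We assign each expert a score

$$H_j(a,y)=D_j(a,y)+u\,c_j(y),$$

where $c_j$ is a fee, received if positive and paid if negative. We display scores as vectors indexed by $a$, so that $c_j$ is the coefficient of $u\mathbf 1$. A scoring rule is *$L$-balanced*, for $L\ge1$, if the following hold for all $q,x,a,y$:

- **(B1)** $\sum_jq_jD_j(a,y)\le0$ and $\sum_jq_jc_j(y)\le0$.
- **(B2)** $|D_j(a,y)|\le L$, $|c_j(y)|\le L$, and $\sum_jq_j|D_j(a,y)|\le Lp(a)$.
- **(B3)** $c_j(y)\ge0$ whenever $\phi_j(x,y)=0$.

> **Algorithm 1: IGL with Hidden Personalization**
>
> Input: experts $J$, an $L$-balanced scoring rule, parameters $\eta,\gamma$. Set $\varepsilon=32\eta L/\gamma$ and let $q$ be uniform.
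>
> For $t=1,\dots,T$:
> 1. Observe $x_t$. Compute $p$ and $P=(1-\gamma)p+\frac\gamma K\mathbf 1$.
> 2. Draw $a_t\sim P$ and observe $y_t$.
> 3. Let $\widetilde H_j(a,y)=H_j(a,y)-\varepsilon u\,(-c_j(y))_+$.
> 4. Update $q_j\propto q_j\exp\big(\eta\widetilde H_j(a_t,y_t)/P(a_t)\big)$.

The small surcharge in Step 3 offsets the variance of the fees, which are also collected on rarely played actions. This is what allows $\gamma$ to be of order $T^{-1/2}$.

Under Assumption 1′, the importance-weighted version of a score $H$ has conditional mean

$$\mathcal T_z[H]=\sum_a\mathbb E_{y|z,a}H(a,y)=\underbrace{\mathbb E_{y\sim Q^0_z}\langle H(\cdot,y),\mathbf 1-f\rangle}_{\text{failure part}}+\underbrace{\sum_af(a)\,\mathbb E_{y\sim Q^1_{z,a}}H(a,y)}_{\text{success part}}.$$

**Lemma 2.** *Suppose $\gamma\le\frac12$ and $0<\eta\le\frac\gamma{32LK}$. Then every expert $j$ satisfies*

$$\mathbb E\sum_{t=1}^T\mathcal T_{z_t}[\widetilde H_{t,j}]\le\frac{\log|J|}\eta+4\eta L^2KT.$$

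*If $\phi_j=\phi^\star$ and Assumption 3 holds, then also $\mathcal T_z[\widetilde H_j]\ge\mathcal T_z[H_j]-\varepsilon Lu\alpha$.*

The proof is in Appendix A. It remains to design balanced scores under which an expert with the true decoder scores highly whenever its action beats the learner's.

### 3.3 Additive Guarantee

#### 3.3.1 Cautious Scores

Fix a feedback $y$. Let $I=\{i:\phi_i(x,y)=1\}$ be the experts that read it as a success, and set

$$w=\sum_{i\in I}q_i,\qquad p^+=\sum_{i\in I}q_ie_{a_i},\qquad p^-=p-p^+.$$

Define

$$\kappa_j=\frac\alpha{\alpha+1}+\|p\|_2^2-p(a_j),\qquad k_j=\min\{\kappa_j,1-w\},\qquad b_j=e_{a_j}-p-k_ju\mathbf 1,$$

and $d_j=u\alpha\kappa_j-\rho$. The *cautious score* is

$$H_j(\cdot,y)=d_jp+\begin{cases}b_j,&j\in I,\\[2pt]-\frac1{1-w}\sum_{i\in I}q_ib_i,&j\notin I.\end{cases}\tag{2}$$

An expert that claims a success is credited with its advantage over $p$, minus a fee. The experts that dispute the claim pay for this credit. The term $d_jp$ equalizes the worst-case fees across experts.

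**Lemma 3.** *Under Assumptions 1′, 2 and 3, the scores (2) are $4$-balanced. Every $j$ with $\phi_j=\phi^\star$ satisfies*

$$\mathcal T_z[H_j]\ge f(a_j)-\langle p,f\rangle-\rho.$$

#### 3.3.2 Adapting to Benign Environments

To avoid paying $\rho$ in benign environments, let $J=J_0\sqcup J_1$ consist of two copies of $\Pi\times\Phi$. Experts in $J_0$ are cautious, and experts in $J_1$ bet that the environment is benign. Fix $\theta\in(u\alpha,1]$ and let $\Lambda=2/(\theta-u\alpha)\ge2$. Abbreviating $\phi_j(x,y)$ by $\phi_j$, define

$$b_{ji}=\begin{cases}e_{a_j}-e_{a_i}-\frac12u\mathbf 1,&j\in J_0,\\ \Lambda(e_{a_j}-u\mathbf 1),&j\in J_1,\end{cases}$$

$$A_{ji}=\phi_j\phi_i(e_{a_j}-e_{a_i})+\phi_j(1-\phi_i)b_{ji}-\phi_i(1-\phi_j)b_{ij}.$$

Let $H^0_j$ be the score (2) computed within $J_0$ from the weights $q(\cdot\mid J_0)$. The combined score is

$$H_j=\begin{cases}q(J_0)H_j^0+\sum_{i\in J_1}q_iA_{ji},&j\in J_0,\\[2pt]\sum_{i\in J}q_iA_{ji},&j\in J_1.\end{cases}\tag{3}$$

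**Lemma 4.** *Under Assumptions 1′, 2 and 3, the scores (3) are $4\Lambda$-balanced. Moreover:*

- *If $j\in J_0$ and $\phi_j=\phi^\star$, then $\mathcal T_z[H_j]\ge f(a_j)-\langle p,f\rangle-\rho$.*
- *If the environment is $\theta$-benign, $j=(\pi^\star,\phi^\star)\in J_1$, and $\varepsilon\Lambda\le1$, then $\mathcal T_z[\widetilde H_j]\ge\frac12\big(f(a_j)-\langle p,f\rangle\big)$.*

**Theorem 1.** *Under Assumptions 1′, 2 and 3, Algorithm 1 with the scores (3) and a suitable choice of $\eta,\gamma$ guarantees*

$$\mathbf{Reg}\le\Big(1+\frac1K\Big)\frac{\alpha^2}{(\alpha+1)(K-\alpha)}\,T+O\big(\Lambda\sqrt{KT\ell}\big).$$

*With the same parameters, it guarantees $\mathbf{Reg}=O(\Lambda\sqrt{KT\ell})$ in every $\theta$-benign environment. With the scores (2) alone, the first bound holds with $\Lambda$ replaced by $1$.*

The proofs are in Appendix B. The learner does not need to know whether the environment is benign.

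In the notation of Zhang et al. (2024), $\Lambda=1/(\alpha\sigma)$, where $\sigma=\frac12(\frac\theta\alpha-\frac1{K-\alpha})$. For $\alpha\ge1$, Theorem 1 thus replaces their $\widetilde O((KT/\sigma)^{2/3}\ell^{1/3})$ bound by $O(\sqrt{KT\ell}/(\alpha\sigma))$. This comparison is statistical, since Algorithm 1 enumerates $\Pi\times\Phi$ while their algorithms call optimization oracles.

### 3.4 Multiplicative Guarantee

An additive guarantee says little when the best policy is not far above chance. For that regime we take $J=\Pi\times\Phi$, lower the fee, and let the true expert forfeit part of its own reward instead. With $I,w,p^+$ as above and $\beta\in[0,1]$, define

$$H_j(\cdot,y)=\begin{cases}e_{a_j}-p-\beta^2u\mathbf 1,&j\in I,\\[2pt]we_{a_j}-p^++\big(w-(1-\beta)^2\big)_+u\mathbf 1,&j\notin I.\end{cases}\tag{4}$$

Without Assumption 3, inequality (1) is unavailable. We then use a score with no fees, in which the second line is zero if $w=0$:

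$$H_j(\cdot,y)=\begin{cases}\frac34e_{a_j}-p,&j\in I,\\[2pt]\min\{w,\frac14\}\,(e_{a_j}-p^+/w),&j\notin I.\end{cases}\tag{5}$$

**Lemma 5.** *Both rules are $3$-balanced. Under Assumptions 1′ and 2, every $j$ with $\phi_j=\phi^\star$ satisfies:*

- *$\mathcal T_z[H_j]\ge\beta(2-\beta)f(a_j)-\langle p,f\rangle-\beta^2u\langle\mathbf 1,f\rangle$ for (4), provided Assumption 3 holds;*
- *$\mathcal T_z[H_j]\ge\frac12f(a_j)-\langle p,f\rangle$ for (5).*

The fraction $\beta^\star(\delta)$ from Section 1 is the positive root of $\beta^2=(1-\delta)(1-\beta)$. It decreases from $\frac{\sqrt5-1}2$ at $\delta=0$ to $\frac12$ at $\delta=\frac12$.

**Theorem 2.** *Under Assumptions 1′ and 2, Algorithm 1 with suitable parameters has the following guarantees.*

1. *Under Assumption 3, the scores (4) with $\beta=\beta^\star(\delta)$ give $\mathbf{Rew}\ge\beta^\star(\delta)\,\mathbf{OPT}-O(\sqrt{KT\ell})$.*
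2. *Under Assumption 3, the scores (4) with $\beta=1-\delta$ give $\mathbf{Reg}\le(1+\frac1K)\delta T+O(\sqrt{KT\ell})$.*
3. *Without Assumption 3, the scores (5) give $\mathbf{Rew}\ge\frac12\mathbf{OPT}-O(\sqrt{KT\ell})$.*

The proofs are in Appendix C. Part 2 improves on Theorem 1 when $\alpha^2+\alpha>K$. Part 3 shows that half of the optimal reward is available without breaking the symmetry between success and failure. The threshold $\alpha=K/2$ of earlier work reappears as the point where parts 1 and 3 meet.

## 4 Lower Bounds

All environments in this section are i.i.d. and have a single visible context. Rewards are deterministic given the user, and every user likes at least one action. The class $\Pi$ contains the constant policies, and $|\Phi|\le K$.

The constant in Theorem 2(3) is optimal for every $K\ge2$. A single user with $f=e_1$ and $y=r$ produces the same feedback as one with $f=\mathbf 1-e_1$ and $y=1-r$. The learner's rewards in the two environments sum to $T$, while $\mathbf{OPT}=T$ in each.

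The next result matches Theorem 1. Its environments would satisfy the feedback, decodability and identifiability assumptions of Zhang et al. (2024), with $\theta=1$, if the user were visible.

**Theorem 3.** *Let $1\le\alpha<K/2$ be an integer. There are classes $\Pi,\Phi$ such that every algorithm, in some environment satisfying Assumptions 1–3, has*

$$\mathbf{Reg}\ge\frac{1-\sqrt\delta}{1+2\sqrt\delta}\cdot\frac{\alpha^2}{(\alpha+1)K}\,T.$$

The remaining parts of Theorem 2 are tight for large $\alpha$ under the assumptions used to prove them.

**Theorem 4.** *Let $4\le\alpha<K/2$ be an integer. For each inequality below, there are classes $\Pi,\Phi$ such that every algorithm satisfies it in some environment obeying Assumptions 1′, 2 and 3:*

$$\mathbf{Rew}\le\Big(\beta^\star(\delta)+\frac1{\sqrt\alpha}\Big)\mathbf{OPT},\qquad\qquad\mathbf{Reg}\ge\Big(1-\frac3{\sqrt\alpha}\Big)\delta T.$$

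In the environments behind the first inequality, all actions but one have the same mean reward. The exceptional action is better by a factor approaching the golden ratio when $1\ll\alpha\ll K$, and no amount of feedback identifies it.

Define the *price of hidden personalization* as the infimum of those $v$ for which $\mathbf{Reg}\le vT+o(T)$ is attainable for all finite $\Pi,\Phi$.

**Corollary 1.** *Let $\alpha$ be an integer and let Assumptions 2 and 3 hold. The price equals $(1+\xi)\frac{\alpha^2}{(\alpha+1)K}$, where $|\xi|=O(\sqrt{\alpha/K})$ under Assumption 1, and $|\xi|=O(K^{-1/4})$ uniformly in $\alpha$ under Assumption 1′.*

The proofs are in Appendix D. For multi-class classification ($\alpha=1$), Lemma 1 and Theorem 1 place the price between $\frac1{2K}$ and $\frac{K+1}{K-1}\cdot\frac1{2K}$.

Two constants remain open under the stronger Assumption 1. We know the price only up to a constant factor when $\alpha/K$ is bounded away from zero. We also know only that the best fraction of $\mathbf{OPT}$ lies in $[\beta^\star(\delta),2/3]$.

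## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *JASA*, 1997.
- Y. Cui. Individualized decision-making under partial identification: three perspectives, two optimality results, and one paradox. arXiv:2110.10961, 2021.
- X. Hu, F. Farnia, and H. Leung. An information theoretic approach to interaction-grounded learning. arXiv:2401.05015, 2024.
- T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.
- G. Lugosi, S. Mannor, and G. Stoltz. Strategies for prediction under imperfect monitoring. *Mathematics of Operations Research*, 2008.
- J. Maghakian, P. Mineiro, K. Panaganti, M. Rucker, A. Saran, and C. Tan. Personalized reward learning with interaction-grounded learning (IGL). *ICLR*, 2023.
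- J. Pearl. On the testability of causal models with latent and instrumental variables. *UAI*, 1995.
- A. Rustichini. Minimizing regret: the general case. *Games and Economic Behavior*, 1999.
- T. Xie, J. Langford, P. Mineiro, and I. Momennejad. Interaction-grounded learning. *ICML*, 2021.
- T. Xie, A. Saran, D. Foster, L. Molu, I. Momennejad, N. Jiang, P. Mineiro, and J. Langford. Interaction-grounded learning with action-inclusive feedback. *NeurIPS*, 2022.
- M. Zhang, Y. Zhang, H. Luo, and P. Mineiro. Provably efficient interactive-grounded learning with personalized reward. *NeurIPS*, 2024. arXiv:2405.20677.
- M. Zhang, Y. Zhang, H. Luo, and P. Mineiro. Interaction-grounded learning for contextual Markov decision processes with personalized feedback. arXiv:2602.08307, 2026.

## A Proofs in Section 3.2

**Proof of Lemma 2.** Let $g_{t,i}=\widetilde H_{t,i}(a_t,y_t)/P_t(a_t)$. Since $\varepsilon,u\le1$, we have $|\widetilde H_{t,i}|\le3L$, and so $\eta|g_{t,i}|\le3\eta LK/\gamma\le1$. Applying $e^v\le1+v+v^2$ for $|v|\le1$ to the increments of $\log\sum_i\exp(\eta\sum_{s\le t}g_{s,i})$ gives

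$$\sum_tg_{t,j}\le\frac{\log|J|}\eta+\sum_t\sum_iq_{t,i}\big(g_{t,i}+\eta g_{t,i}^2\big).$$

Condition on the past and on $z_t=z$, and drop the index $t$. The mean of $g_j$ is $\mathcal T_z[\widetilde H_j]$. The mean of the round-$t$ term on the right is

$$\sum_a\mathbb E_{y|z,a}\sum_iq_i\Big(\widetilde H_i(a,y)+\frac{\eta\widetilde H_i(a,y)^2}{P(a)}\Big).\tag{6}$$

Fix $(a,y)$ and let $C=\sum_iq_i(-c_i)_+$. By (B1), $\sum_iq_i\widetilde H_i\le-\varepsilon uC$ and $\sum_iq_i|c_i|\le2C$. By (B2), $\sum_iq_ic_i^2\le2LC$ and $\sum_iq_iD_i^2\le L^2p(a)$. We also have $\widetilde H_i^2\le2D_i^2+8u^2c_i^2$ and $P(a)\ge\max\{p(a)/2,\gamma/K\}$. Therefore, using $uK\le2$,

$$\frac\eta{P(a)}\sum_iq_i\widetilde H_i^2\le4\eta L^2+\frac{16\eta Lu^2K}\gamma C\le4\eta L^2+\varepsilon uC.$$

Thus (6) is at most $4\eta L^2K$, which proves the first claim.

If $\phi_j=\phi^\star$, then by (B3) the surcharge vanishes on failures. Its total on successes is at most $\varepsilon uL\sum_af(a)\le\varepsilon Lu\alpha$. ∎

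**Default parameters.** Unless stated otherwise, we use

$$\eta=\frac1L\sqrt{\frac\ell{KT}},\qquad\gamma=64\eta L^2K,\qquad\text{so that}\qquad\varepsilon=\frac1{2LK}.$$

If $\gamma>\frac12$, then $T\le128L\sqrt{KT\ell}$, and the claimed bounds hold for arbitrary play. Otherwise Lemma 2 applies and gives

$$\mathbb E\sum_t\mathcal T_{z_t}[\widetilde H_{t,j}]\le5L\sqrt{KT\ell},\qquad\varepsilon Lu\alpha=\frac{u\alpha}{2K},\qquad\gamma T=64L\sqrt{KT\ell}.\tag{7}$$

Since $\langle P,f\rangle\ge\langle p,f\rangle-\gamma$, exploration costs at most $\gamma T$.

## B Proofs in Section 3.3

**Proof of Lemma 3.** We first show that every $f$ satisfying Assumption 3 obeys

$$\sum_{a\ne a_j}p(a)f(a)\le\kappa_j.\tag{8}$$

Let $v$ be $f$ with coordinate $a_j$ replaced by $1$, and let $s=\langle p,v\rangle\in[0,1]$. Since $\|v\|_2^2\le\alpha+1$, Cauchy–Schwarz gives $\|p\|_2^2\ge s^2/(\alpha+1)$. The function $s-s^2/(\alpha+1)$ is increasing on $[0,1]$ because $\alpha\ge1$. Hence $s-\|p\|_2^2\le\alpha/(\alpha+1)$. The left side of (8) equals $s-p(a_j)$, so (8) follows. In particular, $\kappa_j\ge0$.

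*Balance.* We have $d_j=u\alpha(\|p\|_2^2-p(a_j))$, so $|d_j|\le1$ and $\sum_jq_jd_j=0$. The two components of the score are

$$(D_j,c_j)=\begin{cases}\big(d_jp+e_{a_j}-p,\ -k_j\big),&j\in I,\\[2pt]\big(d_jp+\frac w{1-w}p^--p^+,\ \frac1{1-w}\sum_{i\in I}q_ik_i\big),&j\notin I.\end{cases}$$

Both have $q$-mean zero. This includes the case $w=1$, where every $k_j$ is zero. Moreover $|D_j(a,y)|\le2$, $|c_j|\le1$, and $c_j\ge0$ for $j\notin I$. Finally, coordinatewise,

$$\sum_jq_j|D_j|\le p+(p^++wp)+\big(wp^-+(1-w)p^+\big)\le4p.$$

*Lower bound.* The term $d_jp$ does not depend on $y$ and contributes exactly $d_j$ to $\mathcal T_z[H_j]$. Consider the rest of the score. On failures we have $j\notin I$, and

$$\sum_{i\in I}q_ib_i=\sum_{i\in I}q_i\big((1-w)e_{a_i}-p^--k_iu\mathbf 1\big).$$

The vector $p^-$ has total mass $1-w$ and satisfies $p^-\le p$. By (8),

$$\big\langle(1-w)e_{a_i}-p^-,\mathbf 1-f\big\rangle=\langle p^-,f\rangle-(1-w)f(a_i)\le\sum_{a\ne a_i}p^-(a)f(a)\le k_i.$$

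Together with (1), this gives $\langle\sum_{i\in I}q_ib_i,\mathbf 1-f\rangle\le0$. The failure part is therefore nonnegative.

On successes we have $j\in I$ and $k_j\le\kappa_j$. The success part is thus at least $f(a_j)-\langle p,f\rangle-u\alpha\kappa_j$. Adding $d_j=u\alpha\kappa_j-\rho$ completes the proof. ∎

**Proof of Lemma 4.** *Balance.* Both components of $A_{ji}$ are antisymmetric in $(j,i)$. In $\sum_jq_jH_j$, they are summed with weights $q_jq_i$ over the symmetric set $J^2\setminus J_0^2$, so they cancel. With Lemma 3, this gives (B1).

The $D$-component of $A_{ji}$ is bounded in absolute value, coordinatewise, by both $\Lambda$ and $\Lambda(e_{a_j}+e_{a_i})$. Its fee is at most $\Lambda$ in absolute value and is nonnegative when $\phi_j=0$. Let $p^0$ be the action distribution under $q(\cdot\mid J_0)$, so that $q(J_0)p^0\le p$. Then (B3) holds, and (B2) holds with constant $4+2\Lambda\le4\Lambda$.

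*First claim.* Fix $i\in J_1$. On failures, $A_{ji}=-\phi_i\Lambda(e_{a_i}-u\mathbf 1)$, so the failure part is nonnegative by (1). On successes, $A_{ji}\ge e_{a_j}-e_{a_i}-\frac12u\mathbf 1$ coordinatewise. Hence

$$\mathcal T_z[A_{ji}]\ge f(a_j)-f(a_i)-u\alpha/2\ge f(a_j)-f(a_i)-\rho.$$

Lemma 3 gives $\mathcal T_z[H^0_j]\ge f(a_j)-\langle p^0,f\rangle-\rho$. Averaging these inequalities with the weights in (3) proves the claim.

*Second claim.* Fix $i\in J$. Let $\Delta_i=f(a_j)-f(a_i)\in[0,1]$ and $\nu_i=Q^1_z(\phi_i=0)$. The success part of $\mathcal T_z[A_{ji}]$ is

$$(1-\nu_i)\Delta_i+\nu_i\Lambda\big(f(a_j)-u\langle\mathbf 1,f\rangle\big)\ge(1-\nu_i)\Delta_i+2\nu_i\ge\Delta_i+\nu_i.$$

The failure part is $-Q^0_z(\phi_i=1)\langle b_{ij},\mathbf 1-f\rangle$. By (1), the inner product is at most $0$ for $i\in J_1$, and at most $\Delta_i-\frac12\le\Delta_i/2$ for $i\in J_0$. Therefore

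$$\mathcal T_z[H_j]\ge\sum_iq_i(\Delta_i/2+\nu_i).$$

Finally, $(-c_j)_+$ is zero on failures and equals $\Lambda\sum_iq_i(1-\phi_i)$ on successes. The surcharge thus totals at most $\varepsilon\Lambda u\alpha\sum_iq_i\nu_i\le\sum_iq_i\nu_i$. Since $\sum_iq_i\Delta_i=f(a_j)-\langle p,f\rangle$, the claim follows. ∎

**Proof of Theorem 1.** Use the default parameters with $L=4\Lambda$. Let $j\in J_0$ pair $\phi^\star$ with a policy attaining $\mathbf{OPT}$. Lemmas 2 and 4 and Eq. (7) give

$$\mathbf{Reg}\le\rho T+\frac{u\alpha}{2K}T+69L\sqrt{KT\ell}.$$

The first bound follows from $u\alpha/2\le\rho$. For the scores (2) alone, use $J=\Pi\times\Phi$, $L=4$, and Lemma 3.

In a benign environment, take $j=(\pi^\star,\phi^\star)\in J_1$. Since $\varepsilon\Lambda\le1$, Lemma 4 and Eq. (7) give

$$\mathbf{Reg}\le\gamma T+2\,\mathbb E\sum_t\mathcal T_{z_t}[\widetilde H_{t,j}]\le74L\sqrt{KT\ell}.\qquad∎$$

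## C Proofs in Section 3.4

**Proof of Lemma 5.** For both rules, $|D_j(a,y)|\le1$, $|c_j|\le1$, and $\sum_jq_j|D_j|\le(p^++wp)+(p^-+p^+)\le3p$. This gives (B2), and (B3) is immediate.

*The scores (4).* We have

$$\sum_jq_jD_j=p^+-wp+wp^--(1-w)p^+=0.$$

The mean fee is $(1-w)(w-(1-\beta)^2)_+-w\beta^2$. It is clearly nonpositive if $w\le(1-\beta)^2$, and otherwise it equals $-(w-1+\beta)^2$. So (B1) holds.

On failures, (1) and $f(a_j)\le1$ give

$$\langle H_j,\mathbf 1-f\rangle\ge\langle p^+,f\rangle-wf(a_j)+\big(w-(1-\beta)^2\big)_+\ge-(1-\beta)^2f(a_j).$$

The success part equals $f(a_j)-\langle p,f\rangle-\beta^2u\langle\mathbf 1,f\rangle$. Adding the two parts proves the first claim.

*The scores (5).* All scores vanish if $w=0$. Otherwise, let $m=\min\{w,\frac14\}$. Then

$$\sum_jq_jD_j=(m-w)p^-+\Big(\frac34-w-\frac{(1-w)m}w\Big)p^+.$$

The coefficient of $p^+$ is $-\frac14$ if $w\le\frac14$, and $1-w-\frac1{4w}\le0$ otherwise. So (B1) holds.

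On failures, $\langle H_j,\mathbf 1-f\rangle=m(\langle p^+,f\rangle/w-f(a_j))\ge-\frac14f(a_j)$. The success part is $\frac34f(a_j)-\langle p,f\rangle$. Adding them proves the second claim. ∎

**Proof of Theorem 2.** Let $L=3$, and let $j$ pair $\phi^\star$ with a policy attaining $\mathbf{OPT}$.

*Part 1.* Take $\gamma=\frac{1-\beta}{2-\beta}\in[\frac14,\frac13]$ and $\eta=\sqrt{\ell/(KT)}$. If $\eta>\gamma/(96K)$, then $T=O(\sqrt{KT\ell})$ and there is nothing to prove. Otherwise Lemma 2 applies with $\varepsilon=O(\eta)$, so

$$\mathbb E\sum_t\mathcal T_{z_t}[H_{t,j}]\le O(\sqrt{KT\ell}).$$

The equation defining $\beta^\star$ gives $\beta^2u=(1-\beta)/K$. Hence $p+\beta^2u\mathbf 1=(2-\beta)P$, and Lemma 5 becomes

$$\mathcal T_z[H_j]\ge(2-\beta)\big(\beta f(a_j)-\langle P,f\rangle\big).$$

Summing over rounds and taking expectations proves the claim.

*Part 2.* With $\beta=1-\delta$, we have

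$$(1-\beta)^2f(a_j)+\beta^2u\langle\mathbf 1,f\rangle\le\delta^2+\delta(1-\delta)=\delta.$$

Lemma 5 thus gives $\mathcal T_z[H_j]\ge f(a_j)-\langle p,f\rangle-\delta$. The claim follows from Lemma 2, Eq. (7), and $u\alpha/2\le\delta$.

*Part 3.* There are no fees, so $\widetilde H_j=H_j$ and the first claim of Lemma 2 does not involve $\alpha$ or $u$. Lemma 5 and Eq. (7) give $\frac12\mathbf{OPT}-\mathbf{Rew}\le69L\sqrt{KT\ell}$. ∎

## D Proofs in Section 4

Let $S=[n]$ and $G=[K]\setminus S$, with $n$ chosen below. Each construction has environments indexed by $j\in S$, and $\Phi$ consists of their $n$ decoders. A user who *likes* a set $R$ has reward $\mathbb 1\{a\in R\}$. We verify that the law of $y$ given $a$ does not depend on $j$. The learner's actions then have the same law in all $n$ environments, so it suffices to average its reward over $j$.

**Proof of Theorem 3.** Let

$$n=\min\{\alpha+1,\lceil\delta^{-1/2}\rceil\}\ge2,\qquad m=\frac\alpha{K-n+1+n\alpha}.$$

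Let $\mathcal Y=\{s_1,\dots,s_n,\oplus,\ominus\}$. Environment $j$ has the following users.

| Probability | Likes | On success | On failure |
|---|---|---|---|
| $m$ for each $i\in S\setminus\{j\}$ | $S\setminus\{i\}$ | $\oplus$ | $s_i$ |
| $m$ | $S\setminus\{j\}$ | $\oplus$ | $\ominus$ |
| $1-nm$ | a uniform $\alpha$-subset of $G\cup\{j\}$ | $s_j$ | $\ominus$ |

Every user likes between $1$ and $\alpha$ actions, and the indicator of $\{s_j,\oplus\}$ decodes the reward. Assumptions 1–3 therefore hold.

Since $(1-nm)\alpha/(K-n+1)=m$, we have for every $i\in S$

$$\Pr[s_i|a]=m\,\mathbb 1\{a\in G\cup\{i\}\},\qquad\Pr[\oplus|a]=m(n-1)\,\mathbb 1\{a\in S\}.$$

The remaining probability is on $\ominus$, so the feedback law does not depend on $j$.

The mean reward is $mn$ for action $j$, $m(n-1)$ for the other actions in $S$, and $m$ for actions in $G$. Averaged over $j$, every action has regret at least

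$$m\Big(1-\frac1n\Big)\ge\frac{\delta(1-1/n)}{1+n\delta}.$$

Our choice of $n$ ensures $n\delta\le2\sqrt\delta$ and $1-\frac1n\ge\frac\alpha{\alpha+1}(1-\sqrt\delta)$, which proves the theorem. ∎

**Proof of Theorem 4.** Let $n=\lceil\sqrt\alpha\rceil$, so that $n\le\frac32\sqrt\alpha<\alpha$. Let $\delta_0=\frac{\alpha-n}{K-n}>0$. Then

$$0\le\delta-\delta_0\le\frac nK\le\frac{3\delta}{2\sqrt\alpha}.\tag{9}$$

Fix $\beta\in[\frac12,1-\delta_0]$ and set

$$M=\frac{\delta_0}{(1-\beta)(1-\delta_0)}.$$

The condition $\beta\le1-\delta_0$ is equivalent to $M\beta\le1$.

Let $\mu$ be the law of a random set $R=A\cup B$. Here $A$ contains each element of $S$ independently with probability $\beta$, and $B$ is an independent uniform $(\alpha-n)$-subset of $G$. Note that $1\le|R|\le\alpha$. The feedback alphabet consists of these sets together with $\oplus$ and $\ominus$.

*Users and failures.* In environment $j$, for each $R\ni j$, a user of probability $M\mu(R)$ likes $R$ and emits the symbol $R$ on failure. With the remaining probability $1-M\beta$, the user likes a uniform $(\alpha-n)$-subset of $G$ and emits $\ominus$ on failure. The mean rewards are

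$$M\beta\ \text{ for }a=j,\qquad M\beta^2\ \text{ for }a\in S\setminus\{j\},\qquad\delta_0\ \text{ for }a\in G.\tag{10}$$

*Successes.* After a success on action $a$, every user draws her feedback in proportion to the following weights:

$$M\mu(R)\,\mathbb 1\{j\notin R,\ a\notin R\}\ \text{ on each }R,\qquad M(2\beta-1)\,\mathbb 1\{a\in S\}\ \text{ on }\oplus.$$

In the three cases of (10), these weights sum to

$$M(1-\beta)+M(2\beta-1),\qquad M(1-\beta)^2+M(2\beta-1),\qquad M(1-\beta)(1-\delta_0).$$

These are exactly the success probabilities in (10). The weights are therefore the joint probabilities of a success and the given feedback. Combining successes and failures,

$$\Pr[R|a]=M\mu(R)\,\mathbb 1\{a\notin R\}\ \text{ for every }R,\qquad\Pr[\oplus|a]=M(2\beta-1)\,\mathbb 1\{a\in S\}.$$

This law does not depend on $j$. The decoder of environment $j$ accepts $\oplus$ and the sets not containing $j$. Assumptions 1′, 2 and 3 hold.

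*The multiplicative bound.* Take $\beta=\beta^\star(\delta_0)\ge\frac12$. This is allowed because

$$1-\beta=\frac{\beta^2}{1-\delta_0}\ge\frac1{4(1-\delta_0)}\ge\delta_0.$$

Now $M\beta^2=\delta_0$, so every action other than $j$ earns a fraction $\beta$ of the optimum. Averaging over $j$ gives

$$\frac{\mathbf{Rew}}{\mathbf{OPT}}\le\beta+\frac{1-\beta}n\le\beta^\star(\delta_0)+\frac1{2\sqrt\alpha}.$$

Implicit differentiation gives $|d\beta^\star/d\delta|=\frac{1-\beta^\star}{2\beta^\star+1-\delta}\le\frac13$ on $[0,\frac12]$. By (9), $\beta^\star(\delta_0)\le\beta^\star(\delta)+\frac1{4\sqrt\alpha}$, and the first inequality follows.

*The additive bound.* Take $\beta=1-\delta_0$. The means in (10) become $1$, $1-\delta_0$, and $\delta_0$. Averaged over $j$, every action has regret at least $\delta_0(1-1/n)$. By (9), this is at least $(1-3/\sqrt\alpha)\delta$. ∎

**Proof of Corollary 1.** Assumption 1 implies Assumption 1′, so Theorems 1 and 3 apply under either one. They give

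$$\frac{1-\sqrt\delta}{1+2\sqrt\delta}\le1+\xi\le\frac{1+1/K}{1-\delta}.$$

Since $1/K\le\delta$, this shows $|\xi|=O(\sqrt\delta)$. It also proves the second statement when $\alpha\le\sqrt K$ or $K<16$.

Otherwise $\alpha>\sqrt K\ge4$. Under Assumption 1′, Theorem 2(2) and Theorem 4 place the price between $(1-3K^{-1/4})\delta$ and $(1+1/K)\delta$. The claim follows because $\frac\alpha{\alpha+1}=1-O(K^{-1/2})$ in this range. ∎
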